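# Cross-Entropy Loss on Low-Rank Data Limits the Margin of Networks of Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Nar, Ocal, Sastry and Ramchandran (2019) bounded the margin that cross-entropy minimization gives to a linear classifier when the data lie on an affine subspace. Their bound involves the bias of the trained classifier, so it cannot be evaluated before training. We replace it with a bound that depends only on the data, and we extend it to nonlinear networks of any depth and width. For linear classifiers, the new bound is never larger than the old one, can be smaller by an arbitrary factor, and has a matching lower bound with an optimal constant. For networks, we show that once gradient flow separates the data well enough, the decision regions approach cones whose apex is determined by the subspace alone. The resulting bound on the margin is attained at every depth. On concentric spheres at distance $\sqrt d$ from each other, the same mechanism gives adversarial perturbations of norm at most 2, whatever the sample size.

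## 1. Introduction

A network that classifies its data correctly can often be fooled by a very small change of its input (Szegedy et al., 2014). Its decision boundary then passes close to the data, even if the classes are far apart. It is natural to ask which part of the training procedure puts the boundary there.

Nar et al. (2019) pointed to the combination of the cross-entropy loss and low-rank data. Suppose that linearly separable points lie on an affine subspace at distance $\Delta$ from the origin; in their notation, $\Delta^2=\sum_k\Delta_k^2$. Their Theorem 1 states that gradient descent finds a linear classifier with margin at most

$$U=\frac{1}{\sqrt{\gamma^{-2}+B^2\Delta^2}}. \tag{1}$$

Here $\gamma$ is the optimal hard margin. The number $B$ is the learned bias, after the classifier is scaled so that the smallest gap between the outputs of the two classes is 2.

Since $B$ is a result of training, (1) does not tell us which datasets will have a poor margin. It also comes with no lower bound. Finally, it concerns linear classifiers. Applied to the last layer of a network, it bounds a distance between features, whereas an adversary acts on the input.

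We address all three points through one observation. If $a$ is the point of the subspace nearest to the origin, then $p=-a/\|a\|^2$ satisfies $\langle p,z\rangle+1=0$ for every training point $z$. Consequently, no gradient step changes the value of the first layer at $p$. The cross-entropy loss drives the weights to infinity, this value becomes negligible, and the decision regions become cones with apex $p$. Two points that are almost aligned with $p$ cannot then be separated with a large margin.

### 1.1 Our contributions

1. For linear classifiers, we give an upper bound on the margin that depends only on the data and is at most $U$, together with a matching lower bound. Both constants are optimal for every $\Delta$. For $\Delta\ge1$, the two bounds differ by less than 6% (Theorem 1).

2. We bound the margin **in the input space** for networks of any depth and width, with biases in all layers and activations such as ReLU or GELU. The data need not be linearly separable, clustered or nearly orthogonal (Theorem 2). The result extends to data near a subspace and to test data (Corollaries 1 and 2).

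3. We show that this bound is exact at every depth. On a family of datasets, every separating trajectory of a ReLU network with first-layer biases has a margin that converges to the bound (Theorem 3).

4. If the codimension of the subspace is large compared with the width of the first layer, we obtain a bound at every iteration of training from a Gaussian initialization, for any loss function (Theorem 4).

### 1.2 Related Works

Soudry et al. (2018) identified the limit of gradient descent for linear classifiers, and noted that it differs from the support vector machine (SVM) when there is a bias. Nar and Sastry (2019) restated (1) with only the support vectors on the subspace, and gave Lipschitz bounds for two-layer networks. The picture of a boundary that tilts toward the data subspace goes back to Tanay and Griffin (2016).

Vardi et al. (2022), Frei et al. (2023) and Haldar et al. (2024) proved that gradient flow leads to non-robust **two-layer** networks when the points, or the cluster means, are nearly orthogonal. Melamed et al. (2023) treated arbitrary data on a linear subspace, for two layers of which only the first is trained. Like He et al. (2022), they use the fact that the first-layer weights do not move in directions orthogonal to the data. We use the same fact for the inputs augmented by a constant. Their attack exploits the initial weights, and its size grows with the output of the network. Our bounds persist as training continues. Smorodinsky et al. (2026) showed that two neurons trained on the points $\pm1$ approach the optimal margin. To our knowledge, the extension of (1) to deep nonlinear networks is new.

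Our estimate of the growth of the weights adapts the smoothed margin of Lyu and Li (2020), with the correction that Cai et al. (2025) introduced for non-homogeneous networks under the exponential loss. The concentric spheres of Corollary 2 come from Gilmer et al. (2018). Bachmann et al. (2021) traced a different failure on that dataset to the size of the output bias.

## 2. A Single Point Governs the Margin of Linear Classifiers

Let $\{x_i\}_{i\in I}$ and $\{y_j\}_{j\in J}$ be disjoint, finite, nonempty subsets of $\mathbb R^d$, with labels $+1$ and $-1$. The margin of a classifier $f$ is

$$\rho(f)=\inf\{\|\delta\| : f(x_i+\delta)\le0\text{ for some }i,\ \text{ or } f(y_j+\delta)\ge0\text{ for some }j\}.$$

Assume that the points lie on an affine subspace $A$ whose point nearest to the origin is $a\neq0$. (If $a=0$, the bound (1) is the trivial bound $\gamma$.) Define

$$\Delta=\|a\|,\qquad n=a/\Delta,\qquad p=-n/\Delta,\qquad h=\Delta+1/\Delta .$$

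We call $p$ the *apex*. It satisfies $a-p=hn$ and

$$\langle p,z\rangle+1=0\qquad\text{for all }z\in A. \tag{2}$$

Our bounds are stated in terms of

$$\Gamma=\min_{i\in I,\ j\in J}\ \min_{0\le\lambda\le1}\ \big\|\lambda(x_i-p)-(1-\lambda)(y_j-p)\big\|. \tag{3}$$

Let $\bar\Gamma\le\Gamma$ be the same minimum with $x_i$ and $y_j$ replaced by arbitrary points of the convex hulls of the two classes. If $\langle x_i-p,y_j-p\rangle\ge0$, the minimizer over all real $\lambda$ lies in $[0,1]$. The inner minimum is then the distance from either point to the line through $p$ and their midpoint.

**Example 1.** Let $e$ be a unit vector parallel to $A$. Take $x=a+(c+\gamma)e$ and $y=a+(c-\gamma)e$ with $c\ge3\gamma$. The optimal margin is $\gamma$, whereas

$$\Gamma=\bar\Gamma=\frac{\gamma}{\sqrt{1+c^2/h^2}}.$$

**Theorem 1.** *Assume that the points lie on $A$ and are linearly separable. Let $\rho$ be the margin of the limiting linear classifier obtained by gradient descent on the cross-entropy loss with a sufficiently small step size. Then*

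$$\frac{2\Delta\sqrt{1+\Delta^2}}{1+2\Delta^2}\ \bar\Gamma\ \le\ \rho\ \le\ \bar\Gamma\ \le\ U .$$

*For every $\Delta>0$, each of the first two inequalities is an equality for some dataset. There is also a sequence of datasets with $\gamma=1$ along which $U\to1$ and $\bar\Gamma\to0$.*

The first two inequalities only require the support vectors to lie on $A$.

**Remark 1.** Fix the vectors $x_i-a$ and $y_j-a$, and vary $\Delta$. By (3), $\bar\Gamma$ is a nondecreasing function of $h$, so it is smallest at $\Delta=1$. If the SVM hyperplane is at distance $c$ from the origin, then $\bar\Gamma\ge\gamma/\sqrt{1+c^2/h^2}$. Hence $\rho\to\gamma$ as $\Delta\to\infty$. In particular, appending many coordinates equal to 1 *restores* the optimal margin. This is opposite to the trend suggested in Remark 1 of Nar et al. (2019), which does not account for the dependence of $B$ on $\Delta$.

## 3. Networks of Every Depth Inherit the Poor Margin

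### 3.1 Decision Regions Become Cones

Call a function $F$ *conic about $p$* if $F(p+\lambda v)=\lambda F(p+v)$ for all $v\in\mathbb R^d$ and $\lambda\ge0$. Let $\Gamma_-$ and $\Gamma_+$ be the minimum (3) with $\lambda$ restricted to $[0,\frac12]$ and $[\frac12,1]$, respectively.

**Lemma 1.** *The largest margin of a function that is conic about $p$ is exactly $\Gamma$. If $F$ is conic about $p$ and $\beta\in\mathbb R$, then $\rho(F+\beta)\le\max(\Gamma_-,\Gamma_+)$.*

Consider a network of depth $L\ge2$, with hidden widths at most $m$ and scalar output $f=u_L$:

$$u_1(z)=W_1z+b_1,\qquad u_{l+1}(z)=W_{l+1}\,\sigma(u_l(z))+b_{l+1}.$$

The biases $b_2,\dots,b_L$ are optional. Set $\iota=0$ if they are all absent, and $\iota=1$ otherwise.

The activation $\sigma$ is either ReLU, for which we set $K=1$ and $K'=0$, or a continuously differentiable function with

$$|\sigma'(v)|\le K,\qquad|\sigma(v)-v\sigma'(v)|\le K'\qquad(K\ge1).$$

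GELU, SiLU and softplus are examples. The departure of the architecture from homogeneity is measured by

$$C=(L-1)K^{L-1}(\iota+K'\sqrt m).$$

Let $\theta$ be the vector of all parameters. For a training point $z$ with label $s_z$, write $q_z=s_zf(z)$. The cross-entropy loss and the smoothed output margin are

$$\mathcal L=\sum_z\log(1+e^{-q_z}),\qquad Q=-\log(e^{\mathcal L}-1)\le\min_zq_z .$$

A gradient flow is a locally absolutely continuous curve on $[0,\infty)$ with $\dot\theta\in-\partial\mathcal L(\theta)$ almost everywhere, where $\partial$ is the Clarke subdifferential. We say that it *separates the data* if, at some time $t_0$,

$$Q>LC\,\|\theta\|^{L-1},\qquad\text{and }\ \|\theta\|>1\ \text{ in case }C>0. \tag{4}$$

For ReLU networks with biases only in the first layer, $C=0$ and (4) is the usual assumption $\mathcal L<\log2$ of Lyu and Li (2020). In general, it is a version of the strong separability condition of Cai et al. (2025).

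Write $f_t$ and $Q_t$ for the values at time $t$. A *limit classifier* is a locally uniform limit of $f_t/Q_t$ along a sequence $t\to\infty$.

**Theorem 2.** *Assume that the points lie on $A$, and that a gradient flow, started anywhere, separates them. Then the following hold.*

*(i) There are numbers $\varepsilon_t=O((\log t)^{-1/L})$ such that, for all $t\ge t_0$, $z\in\mathbb R^d$ and $\lambda\ge0$,*

$$\big|f_t(p+\lambda(z-p))-\lambda f_t(z)\big|\le|1-\lambda|\,\varepsilon_tQ_t. \tag{5}$$

*(ii) Limit classifiers exist. Each of them classifies the training points correctly, is conic about $p$, and has margin at most $\Gamma$.*

*(iii) The networks along the trajectory satisfy $\limsup_{t\to\infty}\rho(f_t)\le2\Gamma$.*

**Remark 2.** The number $\Gamma$ does not depend on the depth, the widths, the activation or the initialization. The poor margin is not caused by a lack of expressive power. In Example 1, two ReLU units per layer can represent the SVM, whose margin exceeds $\Gamma$ by the factor $\sqrt{1+c^2/h^2}$.

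Next we allow the points to be near the subspace. Corollary 1 of Nar et al. (2019) was intended for this purpose, but it does not hold as stated. For $x=11$, $y=9$ and $\Delta_1=10$ in $\mathbb R$, the limiting classifier is $z-10$. Its margin is 1, while that corollary gives the bound $1/100$.

Let $\mu>0$ be the value of $Q/\|\theta\|^L-LC/\|\theta\|$ at time $t_0$.

**Corollary 1.** *Assume (4). Suppose that each training point $z$ is either within distance $\epsilon\Delta$ of $A$ or satisfies $q_z-Q\to\infty$. Then (5) holds with*

$$\limsup_{t\to\infty}\varepsilon_t\le\bar\varepsilon:=\frac{\epsilon K^{2L-2}}{L\mu^2}.$$

*For all $i,j$ and every $\nu>|1-\nu|\bar\varepsilon$,*

$$\limsup_{t\to\infty}\rho(f_t)\le\|x_i-p-\nu(y_j-p)\|, \tag{6}$$

*and likewise with the classes exchanged. If $\epsilon=0$, parts (ii) and (iii) of Theorem 2 hold unchanged.*

A limit classifier is conic on the whole input space, so the theorem also applies to points that were not used in training.

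**Corollary 2.** *Let $\xi$ be a random vector parallel to $A$. Let the two classes be equally likely, with positive points distributed as $a+\xi$ and negative points as $a+2\xi$. Let $F$ be a limit classifier from Theorem 2, trained on a sample of any size, and let $\alpha$ be its test accuracy. If $-hn/2$ is added to the positive test points and $hn$ to the negative ones, the accuracy of $F$ is at most $1-\alpha$.*

For instance, take $\Delta=1$ and $\xi$ uniform on a sphere of radius $\sqrt d$. The classes are at distance $\sqrt d$, yet two fixed perturbations, of norms 1 and 2, defeat every accurate limit classifier.

### 3.2 The Bound Is Attained at Every Depth

Lemma 1 shows that $\Gamma$ is the best bound that follows from the conic shape. The next theorem shows that training attains it.

**Theorem 3.** *Let the dataset consist of $x$ and $y$ with $0<\|x-y\|\le\min(\|x\|,\|y\|)$. Let $A$ be the line through them, and assume that $0\notin A$. Consider a ReLU network of any depth $L\ge2$ and any widths, with biases only in the first layer. Every gradient flow that reaches $\mathcal L<\log2$ satisfies*

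$$\lim_{t\to\infty}\rho(f_t)=\Gamma .$$

The theorem covers Example 1, where $\Gamma/\gamma$ can be arbitrarily small. Its proof determines the decision boundary near the data for every stationary point of the margin maximization problem, whether or not that point is a global optimum.

## 4. High Codimension Limits the Margin at Every Iteration

In Theorem 2, the cross-entropy loss serves to make the initialization and the later biases negligible. If the subspace has high codimension, a small displacement of the apex absorbs the initialization exactly.

Consider any algorithm whose iterates have the form

$$[\,W_1(t)\ \ b_1(t)\,]=\alpha_t\,[\,W_1(0)\ \ b_1(0)\,]+\sum_zc_{z,t}\,[\,z^\top\ \ 1\,], \tag{7}$$

where the $\alpha_t$ are scalars, the $c_{z,t}$ are vectors, and $z$ ranges over the training points. This includes gradient descent and its stochastic version, with any step sizes, momentum and weight decay, provided that these are shared by $W_1$ and $b_1$. The loss can be any function of the outputs on the training points.

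**Theorem 4.** *Assume that the points lie on $A$. Consider a ReLU network of any depth $L\ge2$ with no biases in layers $2,\dots,L-1$, whose first layer has width $m_1\le(d-\dim A-1)/5$. Initialize the entries of $W_1$ and $b_1$ as independent centered Gaussians with variances $v_w>0$ and $v_b\in[0,v_w]$. With probability at least $1-2e^{-m_1/7}$, every iterate of the form (7) satisfies*

$$\rho(f_t)\le\begin{cases}\sqrt2\,\Gamma&\text{if there is no output bias},\\[2pt] \sqrt2\,\max(\Gamma_-,\Gamma_+)&\text{for every value of the output bias}.\end{cases}$$

**Remark 3.** The theorem covers both losses that Nar et al. (2019) considered for the differential training of networks, with any choice of threshold. Place points with labels $+,-,+$ at $a+(c-2)e$, $a+ce$ and $a+(c+2)e$, where $c>2$. Choosing $\lambda$ in (3) to cancel the component along $e$ gives $\max(\Gamma_-,\Gamma_+)\le h/(c-1)$. The two-neuron network $|\langle e,z\rangle-c|-1$ has margin 1. Thus differential training, which is optimal for linear classifiers, can lose an arbitrarily large factor for two-layer networks.

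## 5. Discussion

**What low rank contributes.** In the limit, one affine relation among the inputs is enough to create an apex. A constant feature or a one-hot encoded variable supplies such a relation. The loss of margin then depends on how closely points of opposite classes line up with $p$. If no pair does, $\Gamma$ is close to half the distance between the classes, and any vulnerability has another cause.

**The separation condition.** Theorems 2 and 3 assume that training separates the data; we do not prove that it does. With biases in the later layers, (4) is stronger than a small training loss. Theorem 4 needs no such assumption, but it restricts the biases and the codimension.

**The factor 2.** A limit classifier may vanish on an open set, where lower-order terms decide the sign of $f_t$. This is the source of the factor 2 in Theorem 2(iii). We do not know whether it is necessary.

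**Other algorithms.** Adam, normalization layers and adversarial training need not preserve (7), and our results do not apply to them.

## Appendix A. Proof of Theorem 1 and Remark 1

**Lemma 2** (Theorem 3 of Soudry et al., 2018, applied to the points $(z,1)$). *For linearly separable data and a sufficiently small step size, gradient descent on the cross-entropy loss converges in direction to the minimizer $(w,b)$ of $\|w\|^2+b^2$ subject to $\langle w,x_i\rangle+b\ge1$ and $\langle w,y_j\rangle+b\le-1$ for all $i,j$.*

**Upper bound.** The KKT conditions express $(w,b)$ as a linear combination of the vectors $(z,1)$ of the support vectors. By (2), $b=-\langle w,p\rangle$. Define

$$P=\operatorname{conv}\big(\{x_i-p\}\cup\{p-y_j\}\big),\qquad V=\{v:\langle v,k\rangle\ge1\ \text{ for all }k\in P\}.$$

Then $w$ minimizes $\langle v,Mv\rangle$ over $V$, where $M=I+pp^\top$. At least one constraint is active, so $\rho=1/\|w\|$.

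The shortest vector $k^*$ of $P$ has length $\bar\Gamma$. Hence $v^*=k^*/\bar\Gamma^2$ is the shortest vector of $V$, and $\|v^*\|=1/\bar\Gamma$. This gives $\rho\le\bar\Gamma$.

**Lower bound.** We use the argument behind the Kantorovich inequality. The optimality of $w$ gives

$$\langle Mw,w\rangle\le\langle Mw,v^*\rangle\le\|Mw\|/\bar\Gamma .$$

With $\kappa=1+\Delta^{-2}$, we have $M^2+\kappa I=(1+\kappa)M$. Therefore

$$2\sqrt\kappa\,\|w\|\,\|Mw\|\le\|Mw\|^2+\kappa\|w\|^2=(1+\kappa)\langle Mw,w\rangle .$$

Together these give $\rho\ge2\sqrt\kappa\,\bar\Gamma/(1+\kappa)$, which is the first inequality.

**Comparison with (1).** We have $\|v^*\|\le\|w\|$ and $\langle w,Mw\rangle\le\langle v^*,Mv^*\rangle$. It follows that

$$|b|=|\langle w,p\rangle|\le|\langle v^*,p\rangle|=|\langle v^*,n\rangle|/\Delta .$$

Since $\langle w,x_i-y_j\rangle\ge2$ for all $i,j$, the scaling in (1) gives $|B|\le|b|$.

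The vector $u=v^*-\langle v^*,n\rangle n$ satisfies $\langle u,x_i-y_j\rangle\ge2$ for all $i,j$, so $\|u\|\ge1/\gamma$. Hence

$$\bar\Gamma^{-2}=\|u\|^2+\langle v^*,n\rangle^2\ge\gamma^{-2}+B^2\Delta^2 .$$

**Equality in the upper bound.** For two points with $\langle x,y\rangle\ge0$, both constraints in Lemma 2 are active. Otherwise $(w,b)$ would be a multiple of $(x,1)$ or $(y,1)$, and the two outputs would have the same sign. In Example 1, the boundary therefore contains $p$ and the midpoint, and its normal lies in $\operatorname{span}(x,y)$. So $\rho=\bar\Gamma$.

**Equality in the lower bound.** Let $\tau=\sqrt{1+\Delta^2}$, $x=a+\tau e$ and $y=a-Ne$. For large $N$, the minimizer in Lemma 2 is $(x,1)/(2\tau^2)$, and the shortest vector of $P$ is $x-p$. Hence

$$\rho=\frac{2\tau^2}{\sqrt{1+2\Delta^2}},\qquad\bar\Gamma=\frac{\tau\sqrt{1+2\Delta^2}}{\Delta},$$

and their ratio is the stated constant.

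**Unbounded gap.** Let $e,e'$ be orthonormal and orthogonal to $a$. Take

$$x=a+(N^3+1)e+N^2e',\qquad y=a+(N^3-1)e+N^2e' .$$

Both constraints are active, and $(w,b)$ lies in the span of $(x,1)$ and $(y,1)$. This yields

$$w=e+b\,(a+N^2e'),\qquad B=b=-\frac{N^3}{N^4+\tau^2}.$$

Add the negative point $a-(1+b\tau^2)e$. Its output is $-1$, so the solution does not change, and the affine hull of the support vectors becomes $A=a+\operatorname{span}(e,e')$. We have $\gamma=1$. As $N\to\infty$, $B\to0$ and $\|w\|\to\infty$. Thus $U\to1$ and $\rho\to0$, and the lower bound gives $\bar\Gamma\to0$. ∎

**Proof of Remark 1.** Let $\langle u,z\rangle+\beta$ be the SVM solution. Then $u$ is parallel to $A$, $\|u\|=1/\gamma$ and $|\beta|=c/\gamma$. The vector $v=u+(\beta/h)n$ satisfies $\langle v,z-p\rangle=\langle u,z\rangle+\beta$ on $A$. So $v\in V$, and $\bar\Gamma\ge1/\|v\|=\gamma/\sqrt{1+c^2/h^2}$. ∎

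## Appendix B. Proof of Theorem 2 and Its Corollaries

**Proof of Lemma 1.** Fix training points $x,y$ with labels $+1,-1$, and $\lambda\in[0,1]$. Put $\delta=\lambda(x-p)-(1-\lambda)(y-p)$ and $v=x+y-2p$. Then

$$x-\delta=p+(1-\lambda)v,\qquad y+\delta=p+\lambda v .$$

For $f=F+\beta$ with $F$ conic, this gives

$$\lambda f(x-\delta)-(1-\lambda)f(y+\delta)=(2\lambda-1)\beta .$$

If $\|\delta\|<\rho(f)$, the left side is positive. Hence $\rho(f)\le\|\delta\|$ whenever $(2\lambda-1)\beta\le0$. This proves both upper bounds. It uses no assumption on the position of $p$ or of the data.

To attain $\Gamma$, let $w_{ij}$ be the unit vector in the direction of the shortest vector of the segment from $x_i-p$ to $p-y_j$. Then $\langle w_{ij},x_i-p\rangle\ge\Gamma$ and $\langle w_{ij},y_j-p\rangle\le-\Gamma$. So the conic function $\max_i\min_j\langle w_{ij},z-p\rangle$ has margin at least $\Gamma$. ∎

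Write $r=\|\theta\|$, $\phi_0=z$ and $\phi_l=\sigma(u_l)$. By the Clarke chain rule, each $g\in\partial_\theta f(z)$ is a convex combination of backpropagation gradients, with $\sigma'(0)\in[0,1]$ in the case of ReLU. Its blocks for $W_l$ and $b_l$ therefore have the form $g_l\phi_{l-1}^\top$ and $g_l$, where

$$g_L=1,\qquad\|g_l\|\le(Kr)^{L-l},\qquad(g_l)_k=\sigma'(u_{l,k})\,(W_{l+1}^\top g_{l+1})_k . \tag{8}$$

The last identity holds whenever $\sigma$ is differentiable at $u_{l,k}$.

Along a gradient flow, for almost every $t$, there are $g^z\in\partial_\theta f(z)$ such that

$$\dot\theta=\sum_z\omega_zs_z\,g^z,\qquad\omega_z=\frac1{1+e^{q_z}},\qquad\dot{\mathcal L}=-\|\dot\theta\|^2 . \tag{9}$$

For ReLU, the last identity is the chain rule for definable functions (Davis et al., 2020, Section 5).

**Lemma 3.** *Assume that $r\ge1$ or $C=0$, and let $\psi=W_1p+b_1$. For all $z\in\mathbb R^d$, $g\in\partial_\theta f(z)$ and $\lambda\ge0$,*

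$$|\langle g,\theta\rangle-Lf(z)|\le LCr^{L-1}, \tag{10}$$

$$|f(p+\lambda(z-p))-\lambda f(z)|\le|1-\lambda|\,(K^{L-1}\|\psi\|+C)\,r^{L-1}. \tag{11}$$

*Proof.* Let $T_l=\langle g_l,u_l\rangle$. Then $T_L=f(z)$ and $\langle g,\theta\rangle=\sum_lT_l$. By (8),

$$T_{l+1}-T_l=\langle g_{l+1},b_{l+1}\rangle+\big\langle W_{l+1}^\top g_{l+1},\ \sigma(u_l)-\sigma'(u_l)\odot u_l\big\rangle,$$

where the second term is zero for ReLU. The absolute value is at most $(Kr)^{L-l-1}r(\iota+K'\sqrt m)$. These bounds sum to at most $Cr^{L-1}$ over $l=1,\dots,L-1$. Thus $|T_l-f(z)|\le Cr^{L-1}$ for every $l$, which proves (10).

For (11), we first note that $|\sigma(\lambda v)-\lambda\sigma(v)|\le K'|1-\lambda|$. This is clear for ReLU. In the smooth case, the derivative of $\sigma(\lambda v)/\lambda$ with respect to $\lambda$ is at most $K'/\lambda^2$ in absolute value. Integrating from 1 to $\lambda$ gives the claim, and $\lambda=0$ follows by continuity.

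Let $d_l=u_l(p+\lambda(z-p))-\lambda u_l(z)$. Then $d_1=(1-\lambda)\psi$ and

$$\|d_{l+1}\|\le Kr\|d_l\|+|1-\lambda|\,r\,(\iota+K'\sqrt m).$$

Iterating gives (11). ∎

The next lemma follows the method of Lyu and Li (2020) and Cai et al. (2025). Let $\Omega=\sum_z\omega_z$ and $\omega=1/(1+e^Q)$.

**Lemma 4.** *We have $\Omega\ge\omega$. Under (4), $Q\ge\mu r^L$ for all $t\ge t_0$, and $\dot r\ge L\mu\,\Omega\,r^{L-1}$ for almost all $t\ge t_0$. Moreover, $Q_t\ge\log t-O(1)$ and $r\to\infty$.*

*Proof.* If $\ell_z$ is the loss of the point $z$, then $\omega_z=1-e^{-\ell_z}$ and $\omega=1-e^{-\mathcal L}$. Subadditivity of $1-e^{-\ell}$ gives $\Omega\ge\omega$. By (9) and (10),

$$r\dot r\ge L\Omega\,(Q-Cr^{L-1}),\qquad\omega\dot Q=\|\dot\theta\|^2\ge\dot r^2 . \tag{12}$$

Let $\Phi=Q/r^L-LC/r$. Consider the maximal interval starting at $t_0$ on which (4) holds. On this interval $\dot r>0$, and (12) gives

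$$\dot Q\ge L\dot r\,(Q-Cr^{L-1})/r,$$

which is the inequality $\dot\Phi\ge0$. Both $r$ and $\Phi$ are thus nondecreasing. So the interval is $[t_0,\infty)$, and $\Phi\ge\mu$ on it. This gives $Q\ge\mu r^L$ and, by (12), the bound on $\dot r$.

Finally, $\dot Q\ge\dot r^2/\omega\ge\omega\,(L\mu\,r(t_0)^{L-1})^2$. Hence $Q+e^Q$ grows at least linearly in $t$. Since $Q$ is bounded on bounded sets of parameters and $r$ is nondecreasing, $r\to\infty$. ∎

**Proof of Theorem 2.** By (9),

$$\dot\psi=\sum_z\omega_zs_z\,(\langle z,p\rangle+1)\,g_1^z. \tag{13}$$

By (2), $\psi$ is constant. Inequality (11) is (5) with

$$\varepsilon_t=(K^{L-1}\|\psi\|+C)\,r^{L-1}/Q_t. \tag{14}$$

Lemma 4 gives $r^{L-1}\le(Q_t/\mu)^{1-1/L}$. So $\varepsilon_t=O(Q_t^{-1/L})=O((\log t)^{-1/L})$, which proves (i).

The function $f_t/Q_t$ has Lipschitz constant at most $K^{L-1}r^L/Q_t\le K^{L-1}/\mu$. Its value at $p$ tends to zero, by (5) with $\lambda=0$. Limit classifiers therefore exist by the Arzelà–Ascoli theorem. Each limit $F$ satisfies $s_zF(z)\ge1$ at the training points, and is conic by (5). Lemma 1 now gives (ii).

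For $\nu>0$, (5) and $f_t(y_j)\le-Q_t$ imply

$$f_t(p+\nu(y_j-p))\le(-\nu+|1-\nu|\varepsilon_t)\,Q_t. \tag{15}$$

This is negative for large $t$. So (6) holds for all $\nu>0$, and by continuity for $\nu=0$. The same is true with the classes exchanged.

Let $(i,j,\lambda)$ attain the minimum in (3). By symmetry, assume that $\lambda\ge\frac12$. For $\nu=(1-\lambda)/\lambda$, the right side of (6) is $\Gamma/\lambda\le2\Gamma$. This proves (iii). ∎

**Proof of Corollary 1.** Lemmas 3 and 4 make no assumption on the position of the data. A point within distance $\epsilon\Delta$ of $A$ has $|\langle z,p\rangle+1|\le\epsilon$. A point with $q_z-Q\to\infty$ has $\omega_z/\Omega\le\omega_z/\omega\to0$. By (8), (13) and Lemma 4,

$$\|\dot\psi\|\le(\epsilon+o(1))\,\Omega\,(Kr)^{L-1}\le(\epsilon+o(1))\frac{K^{L-1}}{L\mu}\,\dot r .$$

Since $r\to\infty$, integration gives $\limsup\|\psi\|/r\le\epsilon K^{L-1}/(L\mu)$. Substituting this and $Q\ge\mu r^L$ in (14) gives $\limsup\varepsilon_t\le\bar\varepsilon$. Then (15) gives (6). If $\epsilon=0$, then $\varepsilon_t\to0$, and the proofs of (ii) and (iii) apply as written. ∎

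**Proof of Corollary 2.** Since $F$ is conic and $a-p=hn$,

$$F(a+\xi-hn/2)=\tfrac12F(a+2\xi),\qquad F(a+2\xi+hn)=2F(a+\xi).$$

The accuracy after the perturbation is therefore

$$\tfrac12\Pr[F(a+2\xi)>0]+\tfrac12\Pr[F(a+\xi)<0]\le1-\alpha .\qquad∎$$

## Appendix C. Proof of Theorem 3

Absorb $b_1$ into $W_1$, so that now $\phi_0(z)=(z,1)$.

**Lemma 5** (Lyu and Li, 2020, Theorem 4.4 and Appendix A). *Suppose that gradient flow on the cross-entropy loss of a homogeneous ReLU network reaches $\mathcal L<\log2$. Then every limit point of $\theta/\|\theta\|$ is a positive multiple of a KKT point. A KKT point is a parameter with $q_z\ge1$ for all training points and $\theta=\sum_z\eta_zs_zg^z$, where $g^z\in\partial_\theta f(z)$, $\eta_z\ge0$ and $\eta_z(q_z-1)=0$.*

Fix a KKT point, and let $f$ be its network. Define

$$H_l=[\phi_l(x)\ \ \phi_l(y)],\qquad G_l=H_l^\top H_l,\qquad D_l=[\eta_xg_l^x\ \ -\eta_yg_l^y],\qquad Z_l=W_lH_{l-1}.$$

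Stationarity says that $W_l=D_lH_{l-1}^\top$, so $Z_l=D_lG_{l-1}$. For $l<L$, (8) gives

$$(D_l)_{ki}=0\ \text{ if }(Z_l)_{ki}<0,\qquad(D_l)_{ki}=(H_lD_{l+1}^\top D_{l+1})_{ki}\ \text{ if }(Z_l)_{ki}>0. \tag{16}$$

The hypothesis implies $\langle x,y\rangle\ge0$, so $G_0,\dots,G_{L-1}$ have nonnegative entries. They are also invertible. Otherwise one column of $H_l$ would be a nonnegative multiple of the other, and $f(x)$ and $f(y)$ could not have opposite signs. Below, matrix inequalities are entrywise.

**Step 1: no hidden unit has a negative input at $x$ or $y$.** Let $(d_1,d_2)$ be a row of $D_l$ with $l<L$, and let $(z_1,z_2)=(d_1,d_2)G_{l-1}$. Suppose that $z_2<0$. Then $d_2=0$ by (16), so $z_2=d_1(G_{l-1})_{12}$ forces $d_1<0$. But then $z_1<0$, and (16) gives $d_1=0$, a contradiction. The case $z_1<0$ is symmetric. Hence

$$H_l=Z_l,\qquad D_l=H_lG_{l-1}^{-1}\qquad(1\le l<L).$$

In the last layer, $(f(x),f(y))=(\eta_x,-\eta_y)G_{L-1}$. Opposite signs require both multipliers to be positive. So $(f(x),f(y))=(1,-1)$ and $D_L=(1,-1)G_{L-1}^{-1}$.

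**Step 2: $R_l:=G_l^{-1}G_{l-1}\ge0$ for $1\le l<L$.** We use downward induction on $l$. If no row of $H_l$ has two positive entries, then $G_l$ is diagonal and the claim is clear.

Otherwise, let $v$ be such a row, and let $v'$ be a row of $H_l$ independent of $v$. Consider the symmetric matrix $E=G_{l-1}^{-1}-D_{l+1}^\top D_{l+1}$. By (16), $(H_lE)_{ki}=0$ whenever $(H_l)_{ki}>0$. This gives $vE=0$ and $v'Ev'^\top=0$. Since $v$ and $v'$ form a basis of $\mathbb R^2$, we get $E=0$.

This is impossible for $l=L-1$, because $D_L^\top D_L$ has rank one. For $l<L-1$, it reads $G_{l-1}^{-1}=G_l^{-1}G_{l+1}G_l^{-1}$. Therefore $R_l=R_{l+1}\ge0$.

**Step 3: every hidden layer has an active unit near the data.** Let $z$ satisfy $\|z-x\|\le\|x\|$ or $\|z-y\|\le\|y\|$. Define

$$c_l=H_l^\top\phi_l(z),\qquad\alpha_l=G_l^{-1}c_l .$$

By Step 1, $u_l(z)=H_l\alpha_{l-1}$ for $l<L$, and $f(z)=(1,-1)\alpha_{L-1}$.

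The vector $c_0=(\langle x,z\rangle+1,\ \langle y,z\rangle+1)^\top$ has a positive entry. Suppose that $c_{l-1}$ has one, where $l<L$. We have

$$R_l^\top H_l^\top u_l(z)=c_{l-1},\qquad R_l^\top H_l^\top\ge0 .$$

So $u_l(z)$ has a positive entry. The corresponding row of $H_l$ is nonzero, so $c_l$ has a positive entry too. By induction, $u_l(z)$ has a positive entry for every $l<L$.

**Step 4: the sign of $\beta_l:=(1,-1)\alpha_l$ does not depend on $l$.** Write the nonzero rows of $H_l$ as $w_k(\tau_k,1-\tau_k)$ with $w_k>0$. The $\tau_k$ are not all equal, since $H_l$ has rank two. Let

$$\chi(\tau)=\sigma\big((\alpha_{l-1})_2+\beta_{l-1}\tau\big).$$

The vector $\alpha_l$ minimizes $\|H_l\alpha-\sigma(H_l\alpha_{l-1})\|^2$ over $\alpha$. Thus $\beta_l$ is the slope of the least-squares line through the points $(\tau_k,\chi(\tau_k))$ with weights $w_k^2$:

$$\beta_l=\frac{\sum_{k,k'}w_k^2w_{k'}^2(\tau_k-\tau_{k'})(\chi(\tau_k)-\chi(\tau_{k'}))}{\sum_{k,k'}w_k^2w_{k'}^2(\tau_k-\tau_{k'})^2}.$$

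If $\beta_{l-1}=0$, then $\beta_l=0$. Otherwise, $\chi$ is monotone, and each term of the numerator is zero or has the sign of $\beta_{l-1}$. By Step 3, $\chi(\tau_k)>0$ for some $k$. Then $\chi(\tau_{k'})\ne\chi(\tau_k)$ whenever $\tau_{k'}\ne\tau_k$, so some term is nonzero. Hence $\operatorname{sign}\beta_l=\operatorname{sign}\beta_{l-1}$.

**Conclusion.** On the two balls of Step 3, $f$ has the sign of the affine function

$$\beta_0(z)=(1,-1)\,G_0^{-1}H_0^\top\phi_0(z).$$

This function equals $1$ at $x$, $-1$ at $y$ and $0$ at $p$. Its gradient lies in the plane $\operatorname{span}(x,y)$, which contains $p$. The distance from $x$ or $y$ to its zero set is therefore their distance to the line through $p$ and their midpoint. This distance equals $\Gamma$, because $\langle x-p,y-p\rangle=\langle x,y\rangle+2+\|p\|^2>0$.

Also, $\Gamma\le\|x-y\|/2<\min(\|x\|,\|y\|)$. So $f$ is positive on the open ball of radius $\Gamma$ about $x$, and negative on the one about $y$. It is negative at points whose distance from $x$ is arbitrarily close to $\Gamma$.

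By Lemma 5, every sequence $t\to\infty$ has a subsequence along which $f_t/\|\theta\|^L$ converges locally uniformly to a positive multiple of such an $f$. The signs above are strict, so $\rho(f_t)\to\Gamma$ along this subsequence. Hence $\rho(f_t)\to\Gamma$. ∎

## Appendix D. Proof of Theorem 4

Let $N$ be the orthogonal complement of the linear span of $A$. Its dimension is $k=d-\dim A-1\ge5m_1$. Let $G$ be the restriction of $W_1(0)$ to $N$, and let $\psi=W_1(0)p+b_1(0)$. Since $p\perp N$, the matrix $G$ and the vector $\psi$ are independent. Almost surely, $G$ has rank $m_1$. Define

$$\zeta=-G^\top(GG^\top)^{-1}\psi\in N,\qquad p'=p+\zeta .$$

Then $W_1(0)p'+b_1(0)=0$, and $\langle p',z\rangle+1=0$ on $A$. By (7), $W_1(t)p'+b_1(t)=0$ for every $t$. Apart from its output bias, every iterate is therefore exactly conic about $p'$.

Next we bound $\|\zeta\|^2=\psi^\top(GG^\top)^{-1}\psi$. By rotational invariance, we may take $\psi$ along the first coordinate axis. The entry $((GG^\top)^{-1})_{11}$ is the inverse squared distance from the first row of $G$ to the span of the other rows. Hence $\|\zeta\|^2$ is distributed as

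$$\Big(\Delta^{-2}+\frac{v_b}{v_w}\Big)\frac{X}{Y},\qquad X\sim\chi^2_{m_1},\quad Y\sim\chi^2_{k-m_1+1}.$$

Since $k-m_1+1\ge4m_1$, the Chernoff bounds give

$$\Pr[X\ge2m_1]\le(2/e)^{m_1/2},\qquad\Pr[Y\le2m_1]\le(e/4)^{m_1}.$$

Both are at most $e^{-m_1/7}$. Outside these two events, $\|\zeta\|^2\le\Delta^{-2}+1\le h^2$.

Let $\delta=\lambda(x_i-p)-(1-\lambda)(y_j-p)$. Replacing $p$ by $p'$ changes this vector to $\delta'=\delta-(2\lambda-1)\zeta$. We have $\delta\perp\zeta$ and $\langle\delta,n\rangle=(2\lambda-1)h$, so $\|\delta'\|^2\le2\|\delta\|^2$. The upper bounds of Lemma 1, applied with the apex $p'$, give both claims. ∎

## References

Bachmann, G., Moosavi-Dezfooli, S.-M., and Hofmann, T. Uniform convergence, adversarial spheres and a simple remedy. arXiv:2105.03491, 2021.

Cai, Y., Zhou, K., Wu, J., Mei, S., Lindsey, M., and Bartlett, P. L. Implicit bias of gradient descent for non-homogeneous deep networks. arXiv:2502.16075, 2025.

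Davis, D., Drusvyatskiy, D., Kakade, S., and Lee, J. D. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 2020.

Frei, S., Vardi, G., Bartlett, P. L., and Srebro, N. The double-edged sword of implicit bias: Generalization vs. robustness in ReLU networks. arXiv:2303.01456, 2023.

Gilmer, J., et al. Adversarial spheres. arXiv:1801.02774, 2018.

Haldar, R., Xing, Y., and Song, Q. Effect of ambient-intrinsic dimension gap on adversarial vulnerability. arXiv:2403.03967, 2024.

He, J., Tsai, R., and Ward, R. Side effects of learning from low-dimensional data embedded in a Euclidean space. arXiv:2203.00614, 2022.

Lyu, K. and Li, J. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020. arXiv:1906.05890.

Melamed, O., Yehudai, G., and Vardi, G. Adversarial examples exist in two-layer ReLU networks for low dimensional linear subspaces. arXiv:2303.00783, 2023.

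Nar, K., Ocal, O., Sastry, S. S., and Ramchandran, K. Cross-entropy loss and low-rank features have responsibility for adversarial examples. arXiv:1901.08360, 2019.

Nar, K. and Sastry, S. S. Persistency of excitation for robustness of neural networks. arXiv:1911.01043, 2019.

Smorodinsky, G., Gimpelson, S., and Safran, I. On the rate of convergence of GD in non-linear neural networks: An adversarial robustness perspective. arXiv:2603.02095, 2026.

Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S., and Srebro, N. The implicit bias of gradient descent on separable data. *Journal of Machine Learning Research*, 2018.

Szegedy, C., et al. Intriguing properties of neural networks. *ICLR*, 2014.

Tanay, T. and Griffin, L. A boundary tilting perspective on the phenomenon of adversarial examples. arXiv:1608.07690, 2016.

Vardi, G., Yehudai, G., and Shamir, O. Gradient methods provably converge to non-robust networks. arXiv:2202.04347, 2022.
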